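# WHAT INDEPENDENT EXPERIMENTS DISCLOSE ABOUT DESIRABLE GAMBLES ON FINITE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different coherent sets of desirable gambles on a finite space may induce the same lower previsions conditional on every event. We ask whether this agreement survives when the experiment is combined with another finite one by independent natural extension. It need not. We characterise the pairs for which it always does, by means of positive linear maps close to the identity. We deduce sufficient conditions, a linear programming test for finitely generated sets, and a family on three outcomes whose hidden information can be disclosed in full. We then consider repetitions of a single experiment. We give a pair of sets on seven outcomes, depending on a parameter $t>1$, that some number of independent repetitions tells apart if and only if $t$ is algebraic.

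## 1. Introduction

**Background and motivation.** A subject's beliefs can be described by the prices he would pay for gambles, or by the gambles he prefers to the status quo. The first description leads to the conditional lower previsions of Williams [14] and Walley [13], and the second to sets of desirable gambles. The second is richer. As Walley pointed out [13, Appendix F], gambles on the boundary of a set have no effect on unconditional prices, but may matter after conditioning on an event of lower probability zero.

Miranda and Zaffalon [9, Section 6.2] showed that conditioning does not exhaust the role of the boundary. On a finite space, conditional lower previsions correspond only to the sets that they call *conditionally strictly desirable*, and two different sets may agree on every conditional lower prevision. They concluded that desirability carries information about preferences which no conditional probabilistic statement reveals. We shall call it *hidden information*.

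That conclusion concerns an experiment taken in isolation, whereas models are usually combined with other models. Further assessments about the same experiment expose hidden information easily: if $f$ belongs to only one of two sets, then $-f$ can be consistently added only to the other. The interesting case is that of a second experiment judged to have nothing to do with the first.

The standard model for this case is the *independent natural extension*. It was studied for lower previsions by de Cooman, Miranda and Zaffalon [7], and for desirable gambles by de Cooman and Miranda [6], following Moral [10]. The work closest to ours is that of De Bock [5], who obtains the independent natural extension of conditional lower previsions from the smallest sets of desirable gambles that induce them. To our knowledge, it has not been asked what happens when other sets with the same conditional lower previsions are used instead. Cozman [4] compares notions of independence across these formalisms. We keep the notion of independence fixed, and vary only the hidden information.

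**Problems and contributions.** All the spaces in this paper are finite. Given two coherent sets with the same conditional lower previsions, we consider two questions:

1. Can the sets be told apart by the conditional lower previsions that arise when we add an arbitrary independent experiment?
2. Can they be told apart when we only make independent repetitions of the original one?

After the preliminaries of Section 2, we show in Section 3 that both can happen, and we settle the first question in Theorem 1. Agreement of conditional lower previsions means that each gamble in one set can be moved into the other by a small perturbation. Agreement in all independent natural extensions means that any finitely many of them can be moved by the *same* small positive linear map. The form of this criterion is inspired by Blackwell's comparison of experiments [2].

Section 4 studies how much is disclosed. Nothing is, if all outcomes have positive lower probability, if the conditional previsions are all precise, or if there are only two outcomes. For a finitely generated set, the matter is decided by a linear programme. On three outcomes there is a family, larger than the continuum, whose members share their conditional lower previsions and can all be told apart.

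Section 5 shows that the answer to the second question can depend on arithmetic. For an explicit pair with a parameter $t>1$, repetitions disclose the difference exactly when $t$ is algebraic, and the number of repetitions needed is unbounded (Theorem 5). Section 6 concludes. Appendix A shows that irrelevance in one direction discloses nothing, and Appendix B contains the proofs.

## 2. Desirability and independence

### 2.1. Conditional lower previsions and hidden information

A *gamble* on a finite non-empty set $\Omega$ is a real function on it. We write $\mathcal L$ for the space of gambles, $\mathcal L^+$ for the non-negative gambles other than zero, and $\mathbb I_x$ for the indicator of $x\in\Omega$. Events are identified with their indicators. The *support* of $f$ is $B_f:=\{x:f(x)\neq0\}$, and $f^+,f^-$ are its positive and negative parts. The set of non-empty finite combinations of elements of $\mathcal A$ with positive coefficients is $\operatorname{posi}(\mathcal A)$.

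A set $\mathcal R\subseteq\mathcal L$ is *coherent* if $0\notin\mathcal R$, $\mathcal L^+\subseteq\mathcal R$ and $\operatorname{posi}(\mathcal R)=\mathcal R$. It is *finitely generated* if it equals $\operatorname{posi}(\mathcal A\cup\mathcal L^+)$ for a finite $\mathcal A$. We let $\mathcal R^0:=\mathcal R\cup\{0\}$, and write $f\preceq_{\mathcal R}g$ when $g-f\in\mathcal R^0$. Note that a non-zero gamble that dominates an element of $\mathcal R^0$ belongs to $\mathcal R$.

The conditional lower previsions of a coherent set are
$$\underline P_{\mathcal R}(f|B):=\sup\{\mu:B(f-\mu)\in\mathcal R\},\qquad f\in\mathcal L,\ \emptyset\ne B\subseteq\Omega ,$$
and $B$ is omitted when it equals $\Omega$. The gamble $B(f-\mu)$ is in $\mathcal R$ for every $\mu<\underline P_{\mathcal R}(f|B)$. An equality or inequality between $\underline P_{\mathcal R'}$ and $\underline P_{\mathcal R}$ always refers to all $f$ and all $B$.

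*Definition 1* (**Probabilistic part**). The *probabilistic part* of a coherent set $\mathcal R$ is
$$\mathcal R^\flat:=\{f:f-\delta|f|\in\mathcal R\text{ for some }\delta>0\}.$$

Since $|f|$ lies between two positive multiples of $B_f$, the equality $\mathcal R=\mathcal R^\flat$ is the conditional strict desirability of [9, Eq. (23)]. The next lemma essentially restates [9, Theorem 15] and [5, Proposition 10] in the form we need.

**Lemma 1.** *Let $\mathcal R,\mathcal R'$ be coherent sets on $\Omega$.*

1. *$\underline P_{\mathcal R'}\le\underline P_{\mathcal R}$ if and only if $f+\varepsilon|f|\in\mathcal R$ for all $f\in\mathcal R'$ and $\varepsilon>0$. It suffices to consider $\varepsilon<1$.*
2. *$\mathcal R^\flat$ is the smallest coherent set with the same conditional lower previsions as $\mathcal R$.*

### 2.2. The independent natural extension

For a gamble $h$ on $\Omega\times\Theta$, we call $h(\cdot,y)$ a *column* and $h(x,\cdot)$ a *row*.

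*Definition 2* (**Independent natural extension**). Given coherent sets $\mathcal R$ on $\Omega$ and $\mathcal S$ on $\Theta$, let
$$\mathcal R\otimes\mathcal S:=\{F+G:\text{the columns of }F\text{ are in }\mathcal R^0\text{ and the rows of }G\text{ are in }\mathcal S^0\}\setminus\{0\}.$$

This is the smallest coherent set with marginals $\mathcal R$ and $\mathcal S$ in which each experiment is irrelevant to the other, and the operation is associative [6, Section 7]. A *line* of $\Omega^n$ is obtained by fixing all the coordinates but one. The $n$-fold extension $\mathcal R^{\otimes n}$ is the positive hull of the gambles that equal an element of $\mathcal R$ along a line and vanish elsewhere.

In this notation, De Bock's independent natural extension of $\underline P_{\mathcal R}$ and $\underline P_{\mathcal S}$ is $\underline P_{\mathcal R^\flat\otimes\mathcal S^\flat}$ [5, Eq. (11) and Theorem 19].

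*Definition 3* (**Indistinguishability**). Let $\mathcal R,\mathcal R'$ be coherent sets on $\Omega$. We write $\mathcal R'\sqsubseteq\mathcal R$ if
$$\underline P_{\mathcal R'\otimes\mathcal S}\le\underline P_{\mathcal R\otimes\mathcal S}\tag{1}$$
for every finite $\Theta$ and every coherent $\mathcal S$ on $\Theta$. We say that $\mathcal S$ *separates* the two sets if the two sides of (1) differ. The sets are *indistinguishable* if no $\mathcal S$ separates them.

*Remark 1.* If $\underline P_{\mathcal R'}=\underline P_{\mathcal R}$, the two joint models have the same *unconditional* lower prevision, because adding a positive constant to $F$ moves its columns from either set into the other. By the generalised Bayes rule [13, Section 6.4], they can only differ conditionally on events of lower probability zero. ♦

## 3. Comparison through an independent experiment

We begin by showing that deriving conditional lower previsions does not commute with taking the independent natural extension.

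*Example 1.* Let $\Omega:=\{1,2,3,4\}$, $f:=(-1,1,-1,1)$, $g:=(1,-1,0,1)$ and $\mathcal R:=\operatorname{posi}(\{f,g\}\cup\mathcal L^+)$. This set is coherent, because its elements have positive inner product with $(1,1,1,2)$. Consider
$$h:=\begin{pmatrix}0&0&-1&1\\0&0&0&1\\0&-1&0&0\\1&1&0&0\end{pmatrix},\qquad p_N:=\begin{pmatrix}N&N&2&1\\N&N&0&0\\0&0&0&0\\0&0&2&2\end{pmatrix}.$$
The gamble $h$ is the sum of copies of $f$ in row 1 and column 2 and copies of $g$ in row 2 and column 1. Hence $h\in\mathcal R\otimes\mathcal R$. With $A:=\{h=1\}$ and $B:=B_h$ we have $h=B(2A-1)$, so
$$\underline P_{\mathcal R\otimes\mathcal R}(A|B)\ge\tfrac12 .$$

Every column of $p_N$, and every row but the first, has non-negative inner product with $f$ and $g$, and therefore with all of $\mathcal R$. So does $q:=(N,N+1,2,1)$. The first row $r$ satisfies $|r-q|\le q/N$. Thus, if $k-\delta|k|\in\mathcal R$ and $N\ge1/\delta$, then $r\cdot k\ge q\cdot(k-\delta|k|)\ge0$.

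It follows that each element of $\mathcal R^\flat\otimes\mathcal R^\flat$ has non-negative inner product with $p_N$ for large $N$. The inner product of $B(A-\mu)$ with $p_N$ is $1-3\mu$, whence
$$\underline P_{\mathcal R^\flat\otimes\mathcal R^\flat}(A|B)\le\tfrac13 .$$
Yet $\mathcal R$ and $\mathcal R^\flat$ have the same conditional lower previsions. ♦

The example rests on an exact cancellation in the upper left block of $h$, which no gamble takes part in only once. To describe when such cancellations can make a difference, we use the following maps. A linear map $T:\mathcal L\to\mathcal L$ is *positive* if $Tu\ge0$ whenever $u\ge0$.

*Definition 4* (**Perturbation**). An *$\varepsilon$-perturbation for $\mathcal R$* is a positive linear map $T$ such that
$$(1-\varepsilon)\mathbb I_x\preceq_{\mathcal R}T\mathbb I_x\preceq_{\mathcal R}(1+\varepsilon)\mathbb I_x\qquad\text{for all }x\in\Omega.\tag{2}$$

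By linearity, (2) extends from indicators to all non-negative gambles.

**Theorem 1.** *Let $\mathcal R,\mathcal R'$ be coherent sets on a finite space $\Omega$. The following are equivalent:*

1. *$\mathcal R'\sqsubseteq\mathcal R$.*
2. *Inequality (1) holds for every finitely generated coherent $\mathcal S$ on a space with at most $(|\Omega|+1)^2$ elements.*
3. *For every finite $\mathcal F\subseteq\mathcal R'$ and every $\varepsilon>0$, there is an $\varepsilon$-perturbation $T$ for $\mathcal R$ with $T(\mathcal F)\subseteq\mathcal R^0$.*

The gamble $f+\varepsilon|f|$ in Lemma 1 is the image of $f$ under multiplication by $1+\varepsilon\operatorname{sign}f$, which is an $\varepsilon$-perturbation when $\varepsilon<1$. Thus conditional lower previsions allow a different perturbation for each gamble. An independent experiment tests whether one perturbation serves for several gambles at once.

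## 4. The extent of disclosure

### 4.1. Cases without disclosure

**Theorem 2.** *Let $\mathcal R,\mathcal R'$ be coherent sets on a finite space $\Omega$, with $\underline P_{\mathcal R}=\underline P_{\mathcal R'}$.*

1. *No conditionally strictly desirable set separates them.*
2. *They are indistinguishable in each of the following cases:*
   - *(a) $\underline P_{\mathcal R}(\mathbb I_x)>0$ for every $x\in\Omega$;*
   - *(b) $\underline P_{\mathcal R}(\cdot|B)$ is linear for every non-empty $B\subseteq\Omega$;*
   - *(c) $|\Omega|=2$.*

By the first statement, disclosure needs hidden information in both experiments. By the second, the two sets that Miranda and Zaffalon use to exhibit hidden information [9, Example 10] cannot be separated.

### 4.2. Finitely generated sets

For a finite assessment, we can decide whether its conditional lower previsions determine those of all its independent natural extensions with other sets.

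**Theorem 3.** *Let $\mathcal R=\operatorname{posi}(\{f_1,\dots,f_k\}\cup\mathcal L^+)$ be a coherent set on a finite space. The following are equivalent:*

1. *$\mathcal R$ and $\mathcal R^\flat$ are indistinguishable.*
2. *Any two coherent sets with conditional lower previsions $\underline P_{\mathcal R}$ are indistinguishable.*
3. *There are a positive linear map $U$ and $\kappa\ge0$ such that $U\mathbb I_x\preceq_{\mathcal R}\kappa\mathbb I_x$ for all $x$, and $|f_i|\preceq_{\mathcal R}Uf_i$ for all $i$.*

*When the $f_i$ are rational, these conditions can be decided in polynomial time.*

The maps in Theorems 1 and 3 are particularly simple when the subject bets at no odds on one outcome against another.

**Lemma 2.** *Assume that the coherent set $\mathcal R$ contains no gamble $\kappa\mathbb I_y-\mathbb I_x$ with $x\neq y$ and $\kappa\in\mathbb R$. Then every positive linear map $U$ that satisfies $U\mathbb I_y\preceq_{\mathcal R}\kappa\mathbb I_y$ for some $\kappa$ and all $y$ is multiplication by a gamble $w\ge0$. If $U$ is an $\varepsilon$-perturbation, then $|w-1|\le\varepsilon$.*

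*Example 2.* Let $|\Omega|=3$ and $t\in[\frac12,1)$. A subject judges each outcome to have probability less than $t$, so that $\mathcal R$ is generated by the gambles $f_x:=t-\mathbb I_x$. These have positive mean, so $\mathcal R$ is coherent. The uniform distribution on $\Omega\setminus\{y\}$ gives non-negative expectation to all of $\mathcal R$, whence Lemma 2 applies.

A map $U$ as in Theorem 3 would therefore be multiplication by some $w$. For $x\ne y$, the distribution with mass $t$ at $x$ and $1-t$ at $y$ also gives non-negative expectation to $\mathcal R$. Applying it to $wf_x-|f_x|$ yields $w(y)\ge w(x)+2$. This cannot hold for all $x\neq y$, so some independent experiment separates $\mathcal R$ from $\mathcal R^\flat$. ♦

### 4.3. Full disclosure

For some conditional lower previsions, independent experiments recover the whole set of desirable gambles within a very large family. Let $\mathfrak c$ be the cardinality of the continuum.

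**Theorem 4.** *On a space with three elements there is a family of $2^{\mathfrak c}$ coherent sets, all with the same conditional lower previsions, such that any two members satisfy*
$$\mathcal R'\sqsubseteq\mathcal R\iff\mathcal R'\subseteq\mathcal R.$$
*In particular, any two distinct members are separated by some $\mathcal S$. No countable collection of coherent sets on finite spaces separates all the pairs.*

## 5. Independent repetitions

If $\mathcal R$ and $\mathcal R'$ are indistinguishable, then $\mathcal R^{\otimes n}$ and $\mathcal R'^{\otimes n}$ have the same conditional lower previsions for all $n$, as we see by replacing one factor at a time. We now show that the converse fails.

Let $\Omega:=Z\cup J$, where $Z:=\{0,1,2\}$ and $J:=\{a,b,c,d\}$. For $t>1$, put
$$\varphi_a:=\mathbb I_0-\mathbb I_1,\quad\varphi_b:=\mathbb I_0-\mathbb I_2,\quad\varphi_c:=\mathbb I_0-\mathbb I_1-\mathbb I_2,\quad\varphi_d^t:=\mathbb I_0-t\,\mathbb I_1 .$$
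Let $\mathcal R_t$ be the positive hull of $\mathcal L^+$ and the seven gambles
$$\mathbb I_a\pm\varphi_a,\qquad\mathbb I_b\pm\varphi_b,\qquad\mathbb I_c\pm\varphi_c,\qquad g_t:=\mathbb I_d+\varphi_d^t .\tag{3}$$
Each of them is non-negative and non-zero on $J$, so $\mathcal R_t$ is coherent. The sets increase with $t$, and hence
$$\mathcal R_t^-:=\bigcup_{1<s<t}\mathcal R_s$$
is coherent too. A subject with model $\mathcal R_t^-$ accepts $g_s$ for every $s<t$, while one with model $\mathcal R_t$ also accepts $g_t$.

**Theorem 5.** *Let $t>1$.*

1. *$\mathcal R_t$ and $\mathcal R_t^-$ have the same conditional lower previsions, but some independent experiment separates them.*
2. *For each $n$ there is a finite set $E_n$ of algebraic numbers such that, if $t\notin E_n$, then $\mathcal R_t^{\otimes n}$ and $(\mathcal R_t^-)^{\otimes n}$ have the same conditional lower previsions.*
3. *If $t$ is algebraic, there are $n$ and events $A\subseteq B\subseteq\Omega^n$ such that*
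$$\underline P_{\mathcal R_t^{\otimes n}}(A|B)>0=\underline P_{(\mathcal R_t^-)^{\otimes n}}(A|B).$$

*Hence, some number of independent repetitions tells $\mathcal R_t$ from $\mathcal R_t^-$ if and only if $t$ is algebraic.*

Since $E_1\cup\dots\cup E_n$ is finite and there are infinitely many algebraic $t>1$, we obtain the following.

**Corollary 1.** *For every $n$ there are two coherent sets on seven outcomes whose conditional lower previsions agree for up to $n$ independent repetitions, and differ for some larger number.*

The idea behind the third statement is that the outcomes in $J$ act as switches. When $j\in J$ has no mass, the gambles attached to it impose a linear relation on the masses in $Z$. When it has a large mass, they impose nothing. In $\Omega^n$ every line of $Z^n$ has its own switches, so we can impose any selection of these relations, and thereby encode a system that recognises $t$.

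*Definition 5* (**Elementary system**). An *elementary system* with parameter $s$ is a finite list of conditions on unknowns $u_1,\dots,u_m$, each of the form $u_i=u_j+u_k$ or $u_i\ge su_j$. Indices may be repeated. The system is *solvable* if it has a solution in strictly positive reals.

**Lemma 3.** *For every algebraic $t>1$, there is an elementary system that is solvable for all $s\in(1,t)$ but not for $s=t$.*

## 6. Conclusions

On finite spaces, the information that conditional lower previsions miss can become probabilistic information as soon as an independent experiment is added. Replacing local sets of desirable gambles by their conditional lower previsions before combining them may therefore weaken the inferences. Theorem 1 says exactly when a replacement is harmless whatever the second experiment is, and Theorem 3 makes this decidable for finite rational assessments.

We have not characterised the pairs that repetitions can tell apart; Theorem 5 shows that a characterisation has to be sensitive to arithmetic. Moreover, the smaller set in that theorem keeps some hidden information of its own. We do not know whether it is decidable, for a finitely generated rational $\mathcal R$, if $\mathcal R^{\otimes n}$ and $(\mathcal R^\flat)^{\otimes n}$ have the same conditional lower previsions for all $n$. The extension of Theorem 1 to infinite spaces is also left open.

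## Appendix A. Additional results

Disclosure requires irrelevance in both directions. If we only judge the first experiment irrelevant to the second (cf. [10] and [6, Section 6]), the most conservative joint model is
$$\mathcal R\to\mathcal S:=\{f+G:f\in\mathcal R^0\text{ and the rows of }G\text{ are in }\mathcal S^0\}\setminus\{0\},$$
where $f$ is seen as a gamble on $\Omega\times\Theta$. It is a coherent subset of $\mathcal R\otimes\mathcal S$.

**Proposition 1.** *For coherent sets on finite spaces, if $\underline P_{\mathcal R}=\underline P_{\mathcal R'}$ and $\underline P_{\mathcal S}=\underline P_{\mathcal S'}$, then $\underline P_{\mathcal R\to\mathcal S}=\underline P_{\mathcal R'\to\mathcal S'}$.*

## Appendix B. Proofs

*Proof of Lemma 1.* (1) Assume $\underline P_{\mathcal R'}\le\underline P_{\mathcal R}$ and take $f\in\mathcal R'$. Then $\underline P_{\mathcal R}(f|B_f)\ge0$, so $f+\delta B_f\in\mathcal R$ for all $\delta>0$. For small $\delta$ this gamble is dominated by $f+\varepsilon|f|$.

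Conversely, let $h:=B(f-\mu)\in\mathcal R'$. Then $B(f-\mu+\varepsilon\max|h|)\ge h+\varepsilon|h|\in\mathcal R$. Letting $\varepsilon$ tend to zero gives $\underline P_{\mathcal R}(f|B)\ge\mu$.

(2) Clearly $\mathcal L^+\subseteq\mathcal R^\flat\subseteq\mathcal R$, and $\mathcal R^\flat$ is closed under positive scaling. It is closed under sums because $|f+g|\le|f|+|g|$. Hence it is coherent.

If $f\in\mathcal R$, $\varepsilon\in(0,1)$ and $g:=f+\varepsilon|f|$, then $g-\frac\varepsilon2|g|\ge f$. Thus $g\in\mathcal R^\flat$, and (1) gives $\underline P_{\mathcal R^\flat}=\underline P_{\mathcal R}$.

Finally, let $\underline P_{\mathcal R'}=\underline P_{\mathcal R}$ and $g:=f-\delta|f|\in\mathcal R$, where we may take $\delta<1$. Then $f\ge g+\frac\delta2|g|$, which is in $\mathcal R'$ by (1). So $\mathcal R^\flat\subseteq\mathcal R'$. □

*Proof of Theorem 1.* The first statement trivially implies the second.

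Assume the third. Take $h=F+G\in\mathcal R'\otimes\mathcal S$, decomposed as in Definition 2, and $\varepsilon\in(0,1)$. Choose an $\varepsilon$-perturbation $T$ for $\mathcal R$ that sends the columns of $F$ into $\mathcal R^0$, and let it act column by column. Then
$$h+\varepsilon|h|=TF+\big[(1+\varepsilon)h^+-Th^+\big]+\big[Th^--(1-\varepsilon)h^-\big]+TG .$$
The columns of the first three terms are in $\mathcal R^0$, by the choice of $T$ and (2). Since $T$ is positive, each row of $TG$ is a non-negative combination of rows of $G$, so it is in $\mathcal S^0$. As $h+\varepsilon|h|\ne0$, this gamble belongs to $\mathcal R\otimes\mathcal S$. Lemma 1 gives the first statement.

Assume the second statement, and fix $\varepsilon>0$. Consider first $f_1,\dots,f_k\in\mathcal R'$ with $k\le|\Omega|^2+1$. Let $\Theta$ be the disjoint union of $\{1,\dots,k\}$ and $\Omega\times\{+,-\}$, so that $|\Theta|\le(|\Omega|+1)^2$. For $x\in\Omega$ define a gamble $g_x$ on $\Theta$ by
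$$g_x(i):=-f_i(x),\qquad g_x(z,\pm):=\pm\mathbb I_z(x).$$
Let $\mathcal S$ be the positive hull of these gambles and $\mathcal L^+$. If $\sum_x\lambda_xg_x+u=0$ with $\lambda_x\ge0$ and $u\ge0$, evaluation at $(z,+)$ gives $\lambda_z=0$ for all $z$, and then $u=0$. Hence $\mathcal S$ is coherent.

Add the gamble whose rows are the $g_x$ to the gamble whose column $i$ is $f_i$ for each $i$ and whose other columns are zero. The result $h\in\mathcal R'\otimes\mathcal S$ has columns
$$h(\cdot,i)=0,\qquad h(\cdot,(z,\pm))=\pm\mathbb I_z .$$
By assumption and Lemma 1, $h+\varepsilon|h|=F+G$, with the columns of $F$ in $\mathcal R^0$ and the rows of $G$ in $\mathcal S^0$. After moving a non-negative gamble from $G$ to $F$, we may assume that $G(x,\cdot)=\sum_zt_{xz}g_z$ with $t_{xz}\ge0$.

Define the positive map $(Tf)(x):=\sum_zt_{xz}f(z)$. The columns of $G$ are $-Tf_i$ and $\pm T\mathbb I_z$. Therefore those of $F$ are
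$$Tf_i,\qquad(1+\varepsilon)\mathbb I_z-T\mathbb I_z,\qquad T\mathbb I_z-(1-\varepsilon)\mathbb I_z .$$
They all lie in $\mathcal R^0$, so $T$ is an $\varepsilon$-perturbation for $\mathcal R$ with $Tf_i\in\mathcal R^0$ for all $i$.

Now let $\mathcal F\subseteq\mathcal R'$ be any finite set. For $f\in\mathcal F$, the $\varepsilon$-perturbations $T$ with $Tf\in\mathcal R^0$ form a convex subset of a space of dimension $|\Omega|^2$. We have shown that any $|\Omega|^2+1$ of these sets meet. By Helly's theorem for finite families of convex sets [11, Theorem 21.6], they all meet. □

*Proof of Theorem 2.* By symmetry, it suffices in each case to prove inequality (1).

(1) Let $\mathcal S=\mathcal S^\flat$, $h=F+G\in\mathcal R'\otimes\mathcal S$ and $\varepsilon\in(0,1)$. Choose $\delta\in(0,\varepsilon]$ such that the rows of $G-\delta|G|$ are in $\mathcal S^0$. By Lemma 1, the columns of $F+\delta|F|$ are in $\mathcal R^0$. Since $|F|-|G|\le|h|$,
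$$h+\varepsilon|h|\ge(F+\delta|F|)+(G-\delta|G|).$$
Hence $h+\varepsilon|h|\in\mathcal R\otimes\mathcal S$, and Lemma 1 applies.

(2) We fix a finite $\mathcal F\subseteq\mathcal R'$ and $\varepsilon\in(0,1)$, and construct the map required by Theorem 1.

(a) As $0\notin\operatorname{posi}(\mathcal F\cup\mathcal L^+)$, there is a linear prevision $Q$ with $Q(f)>0$ for all $f\in\mathcal F$ [6, Lemma 2]. Let $Tf:=f+\eta Q(f)$, where $0<\eta<\varepsilon\min_x\underline P_{\mathcal R}(\mathbb I_x)$. Then $T\mathbb I_x\ge\mathbb I_x$. The gambles $(1+\varepsilon)\mathbb I_x-T\mathbb I_x$ and $Tf$, for $f\in\mathcal F$, have positive lower prevision, so they belong to $\mathcal R$.

(b) Let $\Omega_1:=\Omega$. While $\Omega_i\ne\emptyset$, define
$$P_i:=\underline P_{\mathcal R}(\cdot|\Omega_i),\qquad L_i:=\{x\in\Omega_i:P_i(\mathbb I_x)>0\},\qquad\Omega_{i+1}:=\Omega_i\setminus L_i .$$
This gives a partition $L_1,\dots,L_m$ of $\Omega$. Let $V_i$ be the space of gambles that vanish outside $\Omega_i$. The functional $P_i$ vanishes on $V_{i+1}$, and
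$$f\in V_i,\ P_i(f)>0\ \Longrightarrow\ f\in\mathcal R\cap\mathcal R'.\tag{4}$$

We use the familiar lexicographic extension of a coherent set (see [1, 3]). There is a basis $\ell_1,\dots,\ell_r$ of the linear functionals on $\mathcal L$ such that the first non-zero value $\ell_j(f)$ is positive for every $f\in\mathcal R'$. It is obtained by separating $\mathcal R'$ from zero, then doing the same inside $\ker\ell_1$, and so on.

Let $j_i$ be the first index such that $\ell_{j_i}$ does not vanish on $V_i$. This functional is non-negative on $\mathcal R'\cap V_i$. By (4), its restriction to $V_i$ is a positive multiple of $P_i$, and we rescale it to equal $P_i$ there. It then vanishes on $V_{i+1}$, so $1=j_1<\dots<j_m$. With $j_{m+1}:=r+1$, put
$$q_i:=\sum_{j_i\le j<j_{i+1}}\eta^{\,j-j_i}\ell_j .$$
Each $q_i$ vanishes on $V_{i+1}$. Fix $\eta>0$ so small that:

- $|q_i(\mathbb I_x)-P_i(\mathbb I_x)|<\varepsilon P_i(\mathbb I_x)$ for all $i$ and all $x\in L_i$;
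- for every $f\in\mathcal F$, the first non-zero value $q_i(f)$ is positive.

Define $k_1:=q_1$ and $k_i:=q_i+c_ik_{i-1}$, with $c_i>0$ so large that $k_i(\mathbb I_x)>0$ for all $x\in L_1\cup\dots\cup L_{i-1}$. This is possible by induction, because $k_i$ equals $q_i$ on $V_i$, and so is positive on the indicators of the elements of $L_i$ and vanishes on $V_{i+1}$. The map $Tf:=\sum_ik_i(f)L_i$ is then positive.

If $f\in\mathcal F$ and $q_i(f)$ is its first non-zero value, then $Tf\in V_i$ and $P_i(Tf)=q_i(f)>0$. Hence $Tf\in\mathcal R$, by (4). If $x\in L_i$, then $T\mathbb I_x\in V_i$ and $P_i(T\mathbb I_x)=q_i(\mathbb I_x)$. So (4) also gives (2).

(c) Let $\Omega=\{x,y\}$. By (a), we may assume $\underline P_{\mathcal R}(\mathbb I_y)=0$. Then every $f\in\mathcal R'$ has $f(x)\ge0$, since otherwise it would be a positive multiple of $\mathbb I_y-\mu$ for some $\mu>0$. Let $T$ multiply $f(x)$ by $1+\varepsilon$ and leave $f(y)$ unchanged. This is an $\varepsilon$-perturbation.

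Take $f\in\mathcal R'$. If $f(y)\ge0$, then $Tf\in\mathcal L^+$. Otherwise $f(x)>0>f(y)$, and $Tf$ is a positive multiple of $f+\frac{\varepsilon}{2+\varepsilon}|f|$. This is in $\mathcal R$ by Lemma 1. □

*Proof of Theorem 3.* The cone $\mathcal R^0$ is finitely generated, and hence closed. By Lemma 1, every coherent set with conditional lower previsions $\underline P_{\mathcal R}$ lies between $\mathcal R^\flat$ and $\mathcal R$. Since $\otimes$ preserves inclusions, the first two statements are equivalent.

Assume the first. By Theorem 1, for each $\varepsilon>0$ there is an $\varepsilon$-perturbation $T_\varepsilon$ for $\mathcal R^\flat$ with $T_\varepsilon f_i\in(\mathcal R^\flat)^0$ for all $i$. It is also an $\varepsilon$-perturbation for $\mathcal R$, so
$$T_\varepsilon\mathbb I_x-\mathbb I_x\in\varepsilon\big[(\mathcal R^0-\mathbb I_x)\cap(\mathbb I_x-\mathcal R^0)\big].$$
The closed convex set in brackets has recession cone $\mathcal R^0\cap(-\mathcal R^0)=\{0\}$, so it is bounded [11, Theorem 8.4]. Thus $T_\varepsilon$ tends to the identity, and we can fix $\varepsilon$ with $|T_\varepsilon f_i|\ge\frac12|f_i|$ for all $i$. Then $T_\varepsilon f_i\in\mathcal R^\flat$. For some $\delta>0$ and all $i$,
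$$\tfrac\delta2|f_i|\le\delta|T_\varepsilon f_i|\preceq_{\mathcal R}T_\varepsilon f_i .$$
The third statement holds with $U:=\frac2\delta T_\varepsilon$ and $\kappa:=\frac2\delta(1+\varepsilon)$.

Assume the third statement. For $g:=\kappa\mathbb I_x-U\mathbb I_x\in\mathcal R^0$, Lemma 1 gives $g+\frac12|g|\in(\mathcal R^\flat)^0$. This gamble is at most $\frac12(3\kappa\mathbb I_x-U\mathbb I_x)$, so $U\mathbb I_x\preceq_{\mathcal R^\flat}3\kappa\mathbb I_x$. Hence $Tf:=f+\eta Uf$ defines an $\varepsilon$-perturbation for $\mathcal R^\flat$ whenever $\eta>0$ and $3\kappa\eta\le\varepsilon$. Moreover,
$$\eta|f_i|\preceq_{\mathcal R}Tf_i,\qquad|Tf_i|\le|f_i|+\eta U|f_i|\preceq_{\mathcal R}(1+\eta\kappa)|f_i| .$$
For $\delta:=\eta/(2+2\eta\kappa)$ we get $\frac\eta2|f_i|\preceq_{\mathcal R}Tf_i-\delta|Tf_i|$, whence $Tf_i\in\mathcal R^\flat$. Also $T(\mathcal L^+)\subseteq\mathcal L^+$, so $T(\mathcal R)\subseteq\mathcal R^\flat$. Theorem 1 gives $\mathcal R\sqsubseteq\mathcal R^\flat$, and the reverse relation is trivial.

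Finally, $f\preceq_{\mathcal R}g$ means that $g-f\ge\sum_i\lambda_if_i$ for some $\lambda_i\ge0$. The third statement is therefore the feasibility of a linear system of polynomial size, which for rational data is decidable in polynomial time [12, Chapter 13]. □

*Proof of Lemma 2.* Suppose that $u:=(U\mathbb I_y)(x)>0$ for some $x\ne y$. The non-zero gamble $\kappa\mathbb I_y-u\mathbb I_x$ dominates $\kappa\mathbb I_y-U\mathbb I_y\in\mathcal R^0$, so it belongs to $\mathcal R$. Dividing by $u$ contradicts the assumption. Thus $U\mathbb I_y=w(y)\mathbb I_y$ with $w(y)\ge0$. The last claim follows from (2), because no negative multiple of $\mathbb I_y$ is in $\mathcal R^0$. □

*Proof of Theorem 4.* Let $\Omega:=\{1,2,3\}$, and consider the circular cone
$$C:=\Big\{f:\sum_xf(x)\ge\|f\|_2\Big\}.$$
Its elements satisfy $f(1)f(2)+f(2)f(3)+f(3)f(1)\ge0$, with equality on the boundary. The sum of two non-zero elements of $C$ on different rays is in the interior of $C$. The cone includes $\mathcal L^+$, and a non-zero boundary gamble with a zero coordinate is a positive multiple of some $\mathbb I_x$. The gambles $e_x:=2-3\mathbb I_x$ are also on the boundary.

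Let $\Gamma$ be any set of open boundary rays that contains the six rays through the $\mathbb I_x$ and the $e_x$. Let $\mathcal R_\Gamma$ be the union of these rays and the interior of $C$. By the above, $\mathcal R_\Gamma$ is coherent, and there are $2^{\mathfrak c}$ such sets.

Take $f\in\mathcal R_{\Gamma'}\setminus\mathcal R_\Gamma$. It has no zero coordinate, so $|f|$ is in the interior of $C$, and so is $f+\varepsilon|f|$. By Lemma 1, all the sets have the same conditional lower previsions.

Assume $\mathcal R_{\Gamma'}\sqsubseteq\mathcal R_\Gamma$ and take $f\in\mathcal R_{\Gamma'}$. No gamble $\kappa\mathbb I_y-\mathbb I_x$ with $x\ne y$ is in $C$. By Theorem 1 and Lemma 2, there is $w\ge\frac12$ such that $wf,we_1,we_2,we_3\in\mathcal R_\Gamma^0$. For $\{x,y,z\}=\Omega$, the condition $we_x\in C$ implies
$$\frac2{w(x)}\ge\frac1{w(y)}+\frac1{w(z)} .$$
Taking $x$ where $w$ is largest shows that $w$ is constant. Hence $f\in\mathcal R_\Gamma$. The converse implication is trivial.

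Conditional lower previsions on a finite space are continuous in the gamble, so there are at most $\mathfrak c$ systems of them. Countably many sets $\mathcal S$ can therefore divide the family into at most $\mathfrak c^{\aleph_0}=\mathfrak c$ classes. □

*Proof of Lemma 3.* We first make the eigenvectors of a rational matrix positive by a change of basis, a device reminiscent of [8].

Let $C$ be the companion matrix of the minimal polynomial of $t$ over $\mathbb Q$. Since $t$ is a simple eigenvalue, there are a real column $v_0$ and a real row $w_0$ with $Cv_0=tv_0$, $w_0C=tw_0$ and $w_0v_0>0$. Choose an invertible matrix $D$ that takes $v_0$ to the vector of ones, and $\ker w_0$ onto the vectors with zero sum. Then $v:=Dv_0$ and $w:=w_0D^{-1}$ are strictly positive. This positivity is an open condition on $D$, so we can retain it with a rational $D$. The rational matrix $H:=DCD^{-1}$ satisfies $Hv=tv$ and $wH=tw$.

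Consider the following system in strictly positive vectors $X,Y,W$:
$$HX=Y+W,\qquad Y\ge sX .$$
For $1<s<t$, it is solved by $X=v$, $Y=sv$ and $W=(t-s)v$. For $s=t$, a solution would give $t\,wX=wY+wW>t\,wX$, which is impossible.

It remains to make the equations elementary. In each of them, clear denominators and move the negative terms to the other side. This gives an equality between two sums of unknowns, with repetitions. Neither sum is empty, because positive solutions exist for $s<t$. After doubling, both have at least two terms. Now introduce a new unknown for each partial sum, using the same one for the two totals. The resulting elementary system is solvable for the same values of $s$. □

*Proof of Theorem 5.* We begin with the second statement.

**Statement 2.** Let $M_n(s)$ be the matrix with rows indexed by $\Omega^n$ whose columns are the indicators of the points of $\Omega^n$ and the copies of the gambles (3), with parameter $s$, along all lines. Then $\mathcal R_s^{\otimes n}$ is the positive hull of the columns. The entries of $M_n(s)$ are integer polynomials in $s$. Let $E_n$ be the set of real roots of those minors that are not identically zero. It is a finite set of algebraic numbers.

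Take $t\notin E_n$ and $h\in\mathcal R_t^{\otimes n}$. Write $h=M(t)\lambda$, where $M(s)$ consists of some of the columns of $M_n(s)$ and $\lambda$ is strictly positive. Let $N(s)$ consist of the rows of $M(s)$ at which $h$ vanishes, so that $N(t)\lambda=0$.

Any minor of $N(s)$ that vanishes at $t$ vanishes identically. Hence the rank of $N(s)$ is constant near $t$, and there are vectors $\lambda(s)\to\lambda$ with $N(s)\lambda(s)=0$. To obtain them, choose a maximal non-singular submatrix of $N(t)$, keep fixed the components of $\lambda$ outside its columns, and solve its rows for the remaining components. If the rank is zero, take $\lambda(s)=\lambda$.

For $s<t$ close to $t$, the vector $\lambda(s)$ is strictly positive, so
$$h_s:=M(s)\lambda(s)\in\mathcal R_s^{\otimes n}\subseteq(\mathcal R_t^-)^{\otimes n}.$$
The gamble $h_s$ vanishes wherever $h$ does, and tends to $h$. Thus, given $\varepsilon>0$, we have $h_s\le h+\varepsilon|h|$ for $s$ close enough to $t$. Lemma 1 gives $\underline P_{\mathcal R_t^{\otimes n}}\le\underline P_{(\mathcal R_t^-)^{\otimes n}}$, and the reverse inequality is trivial.

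**Statement 1.** We check that $E_1\subseteq\{0,1\}$. In a minor of $M_1(s)$, expand first along the indicator columns. Then expand along each remaining row $j\in J$; if both columns $\mathbb I_j\pm\varphi_j$ are present, subtract one from the other beforehand. This shows that the minor is constant, or a constant multiple of a minor of
$$\begin{pmatrix}1&1&1&1\\-1&0&-1&-s\\0&-1&-1&0\end{pmatrix}.$$
Up to sign, the non-constant minors of this matrix are $s$ and $1-s$. By the second statement, $\mathcal R_t$ and $\mathcal R_t^-$ have the same conditional lower previsions.

Next, every element of $\mathcal R_s$ dominates a non-negative combination of the gambles (3). If the element vanishes at $j\in J$, the gambles attached to $j$ have zero coefficient. Suppose that $\kappa\mathbb I_y-\mathbb I_x\in\mathcal R_s$ with $x\ne y$. Then $x\in Z$, because elements of $\mathcal R_s$ are non-negative on $J$. Also $y\in J$, since otherwise all the coefficients would vanish. On $Z$ we obtain that $-\mathbb I_x$ dominates a real multiple of one of $\varphi_a,\varphi_b,\varphi_c,\varphi_d^s$. This is impossible, since each of these takes both signs. Hence Lemma 2 applies to $\mathcal R_t^-$.

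If $\mathcal R_t\sqsubseteq\mathcal R_t^-$, Theorem 1 then gives $w\ge\frac12$ and $s\in(1,t)$ such that $w(\mathbb I_a\pm\varphi_a)$ and $wg_t$ are in $\mathcal R_s$. From the first two gambles, $\pm w\varphi_a\ge\mu_\pm\varphi_a$ for some reals $\mu_\pm$. Adding these inequalities gives $\mu_++\mu_-=0$. Hence $w\varphi_a=\mu_+\varphi_a$, and so $w(0)=w(1)$.

From the third gamble, $w\varphi_d^t\ge\lambda\varphi_d^s$ for some $\lambda\ge0$. Evaluating at $0$ and $1$ gives $t\,w(1)\le s\lambda\le s\,w(0)$, a contradiction. So some $\mathcal S$ separates the two sets.

**Statement 3.** Take the system of Lemma 3, with $m$ unknowns and $r$ conditions, and let $n:=m+1+r$.

A *test* is a pair formed by a line of $Z^n$ and an element $j\in J$. Let $p$ be a strictly positive function on $Z^n$, with values $p_0,p_1,p_2$ along the line. We say that $p$ *passes* the test at $s$ if
$$p_0=p_1\ \ (j=a),\qquad p_0=p_2\ \ (j=b),\qquad p_0=p_1+p_2\ \ (j=c),\qquad p_0\ge sp_1\ \ (j=d).$$

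*Step 1: encoding the system.* Write the points of $Z^n$ as $(\alpha,z,\beta)\in Z^m\times Z\times Z^r$. Let $e_i$ denote a tuple with $1$ in place $i$ and $0$ elsewhere. We form a set $\Lambda$ of tests as follows.

- For each $i\le m$, include tests $a$ and $b$ on all the lines contained in $\{e_i\}\times Z\times Z^r$. They hold exactly when $p$ is constant on this set. Call the constant $u_i$.
- For the $k$-th condition, include on the line $\{(0,z,e_k):z\in Z\}$ test $c$ if the condition is an equation, and test $d$ otherwise. Number the occurrences of unknowns in the condition from left to right, as $0,1,2$ or $0,1$.
- If occurrence $z$ of the $k$-th condition is $u_i$, include test $a$ on the line through $(0,z,e_k)$ and $(e_i,z,e_k)$. It says that $p(0,z,e_k)=u_i$.

A positive $p$ that passes all these tests yields a positive solution of the system. Conversely, a positive solution prescribes $p$ consistently at the points involved, and we can put $p:=1$ elsewhere. So some positive $p$ passes $\Lambda$ at each $s\in(1,t)$, and none does at $t$.

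The *switch* of a test is the point of $\Omega^n$ obtained by setting the free coordinate of its line equal to $j$. It has exactly one coordinate in $J$, and it determines the test. Let $A$ be the set of switches of the tests in $\Lambda$.

*Step 2: the larger model.* Passing $\Lambda$ at $t$ amounts to finitely many inequalities $p\cdot\psi\ge0$, where each $\psi$ is a copy of $\pm\varphi_a,\pm\varphi_b,\pm\varphi_c$ or $\varphi_d^t$ along a line of $Z^n$. They have no solution with $p\ge1$. By Farkas' lemma [12, Section 7.3], there are $\lambda_\psi\ge0$ such that $\sum_\psi\lambda_\psi\psi$ is non-positive on $Z^n$ and negative at some $x_0\in Z^n$.

Adding to each $\psi$ the indicator of the switch of its test gives a copy of one of the gambles (3). The combination of these copies with coefficients $\lambda_\psi$ is in $\mathcal R_t^{\otimes n}$, and it is at most $\kappa A-\kappa'\mathbb I_{x_0}$ for some $\kappa,\kappa'>0$. With $B:=A\cup\{x_0\}$, we conclude that
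$$\underline P_{\mathcal R_t^{\otimes n}}(A|B)\ge\frac{\kappa'}{\kappa+\kappa'}>0 .$$

*Step 3: the smaller model.* Fix $s\in(1,t)$ and a positive $p\le1$ on $Z^n$ that passes $\Lambda$ at $s$. Let $K:=t+3$, which exceeds the sum of the absolute values of each of $\varphi_a,\varphi_b,\varphi_c,\varphi_d^s$. Extend $p$ to $\Omega^n$ by putting $p:=0$ on $A$, and $p:=K^k$ at every other point with exactly $k\ge1$ coordinates in $J$.

Consider a copy of one of the gambles (3), with parameter $s$ and attached to $j\in J$, along a line that has $k$ fixed coordinates in $J$. At the three points of the line with free coordinate in $Z$, we have $0\le p\le K^k$. There are two cases for the point with free coordinate $j$.

- If it is not in $A$, then $p$ equals $K^{k+1}$ there. The inner product of $p$ with the copy is non-negative by the choice of $K$.
- If it is in $A$, then $k=0$ and the corresponding test is in $\Lambda$. The inner product is non-negative because $p$ passes that test.

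Thus $p\cdot h\ge0$ for all $h\in\mathcal R_s^{\otimes n}$. In particular, $B(A-\mu)\in\mathcal R_s^{\otimes n}$ implies $-\mu p(x_0)\ge0$, that is, $\mu\le0$. Since $(\mathcal R_t^-)^{\otimes n}=\bigcup_{1<s<t}\mathcal R_s^{\otimes n}$, we obtain $\underline P_{(\mathcal R_t^-)^{\otimes n}}(A|B)=0$. □

*Proof of Proposition 1.* Take $h=f+G\in\mathcal R'\to\mathcal S'$ and $\varepsilon\in(0,1)$. Write
$$h+\varepsilon|h|=\big(f+\tfrac\varepsilon2|f|\big)+H,\qquad H:=G+\varepsilon|h|-\tfrac\varepsilon2|f| .$$
The first term is in $\mathcal R^0$ by Lemma 1. If $f(x)=0$, then $H(x,\cdot)=G(x,\cdot)+\varepsilon|G(x,\cdot)|$, which is in $\mathcal S^0$ by the same lemma.

Otherwise, let $\sigma$ be the sign of $f(x)$. From $|h(x,\cdot)|\ge|f(x)|+\sigma G(x,\cdot)$ we get
$$H(x,\cdot)\ge(1+\sigma\varepsilon)G(x,\cdot)+\tfrac\varepsilon2|f(x)| .$$
Since $\underline P_{\mathcal S}(G(x,\cdot))\ge0$, this row has positive lower prevision and belongs to $\mathcal S$.

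Hence $h+\varepsilon|h|\in\mathcal R\to\mathcal S$. Lemma 1 and symmetry complete the proof. □
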